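# Two limits of multi-step inertia in proximal contraction algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence theorems of Zhang, Dong and Chen for the multi-step inertial proximal contraction algorithm, with relaxation $\gamma\in(0,2)$, can be extended. First, let the number of inertial terms tend to infinity, regularly and as $O(\sqrt k)$. Let the parameter at lag $i$ lie in $[0,a_i]$, where $a_i$ is nonincreasing, $\sum a_i<1$ and $i^2a_i\to0$. Their summability condition implies weak convergence if $\limsup_n\sum_{\sqrt n<i\le n}ia_i<(2-\gamma)/(2\gamma)$. Under the reverse strict inequality it does not even imply boundedness. Second, take $\gamma=1$ and three inertial terms of either sign. It is undecidable whether all concatenations of six given blocks of parameters yield convergence for all problems and all admissible variable stepsizes, even for parameters arbitrarily close to the one-step range $[0,1/3]$.

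## 1. Introduction

Let $H$ be a real Hilbert space. This paper concerns the inclusion
$$\text{find }u\in H\text{ such that }0\in A(u)+f(u),\tag{1.1}$$
where $A$ is maximally monotone and $f:H\to H$ is monotone and Lipschitz continuous. The proximal contraction method [16], which descends from He's method [8], solves (1.1) with one resolvent and two evaluations of $f$ per step.

Inertial methods take each step from an extrapolated point. For the proximal point method with $\omega_k=x_k+\alpha_k(x_k-x_{k-1})$ and $\alpha_k\ge0$, Alvarez and Attouch [1] proved two kinds of convergence theorem. The *conditional* one assumes $\sup\alpha_k<1$ and $\sum\alpha_k\|x_k-x_{k-1}\|^2<\infty$. The *unconditional* one assumes that $\alpha_k$ is nondecreasing and $\sup\alpha_k<1/3$. See [2, 10] for refinements.

Following Liang [9], Zhang, Dong and Chen [15] combined the proximal contraction step with
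$$\omega_k=x_k+\sum_{i=1}^{s}\alpha_{i,k}(x_{k-i+1}-x_{k-i}).\tag{1.2}$$
(We number the lags from $1$.) Their conditional theorem treats a fixed depth $s$, assuming $\sum_i\sup_k|\alpha_{i,k}|<1$ and
$$\sum_k\max_i|\alpha_{i,k}|\sum_{i=1}^{s}\|x_{k-i+1}-x_{k-i}\|^2<\infty.\tag{1.3}$$
Their unconditional theorem treats $s=1$, and they leave parameters chosen independently of the iterates as a topic for further work.

The estimate [15, (3.41)] loses a factor $s+2s^2$, so it does not cover a growing depth. Other schemes with long memory have been analysed by treating inertia as a perturbation [7], or through conditions on an array of affine weights [5]. To our knowledge, the weights for which (1.3) tolerates a growing depth have not been identified. Our results are as follows.

- For nonnegative parameters and a depth growing as in Section 3.2, we find the threshold beyond which (1.3) fails, leaving only the case of equality open. For bounds $a_i\sim c/(i^2\ln i)$ it lies at
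$$c=\frac{2-\gamma}{2\gamma\ln2}.$$
In particular, a finite first moment $\sum ia_i$ is not necessary.
- For fixed depth and nonnegative parameters, the loss of order $s^2$ can be reduced to order $s$, and in general no further.
- For $\gamma=1$, the condition $\sum_i(2i+1)\sup_k|\alpha_{i,k}|<1$ gives unconditional convergence. If $1$ is replaced by any larger number, unconditional convergence of block schedules, with signed parameters and variable stepsizes, is undecidable already for $s=3$.

The last result is closest in spirit to the undecidability of bounded matrix products [4]. Here, however, the inertial recursion for the increments is contractive, and convergence is required for every problem (1.1). For first-order methods, quadratic Lyapunov inequalities of a prescribed form can be found by semidefinite programming [14], and a finite-horizon verification problem is NP-hard [13].

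Section 2 lists the tools. Sections 3 and 4 treat conditional and unconditional convergence, and Section 5 specializes to variational inequalities.

## 2. Preliminaries

We write $\Gamma$ for the solution set of (1.1), identify $\mathbb R^2$ with $\mathbb C$, and denote the imaginary unit by $\mathrm i$.

**Lemma 2.1** ([3])**.** *The operator $A+f$ is maximally monotone. Hence $y_k\rightharpoonup y$, $g_k\in(A+f)(y_k)$ and $g_k\to0$ imply $y\in\Gamma$.*

**Lemma 2.2** (Opial, see [3])**.** *If $\Gamma\neq\emptyset$, $\|x_k-u\|$ converges for each $u\in\Gamma$, and all weak cluster points of $\{x_k\}$ lie in $\Gamma$, then $\{x_k\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.3** ([11])**.** *Given five pairs $(U_a,V_a)$ of binary words, it is undecidable whether there are $n\ge0$ and indices $a_1,\dots,a_n$ with*
$$U_{a_1}\cdots U_{a_n}U_1=V_{a_1}\cdots V_{a_n}V_1.\tag{2.1}$$

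Neary's theorem does not prescribe the last pair, but trying each pair in that position reduces his problem to this one.

## 3. The algorithm and conditional convergence analysis

### 3.1. The algorithm with variable depth

The following assumptions hold throughout.

**Condition (i)** $\Gamma\ne\emptyset$.

**Condition (ii)** $A$ is maximally monotone, and $f$ is monotone and $L$-Lipschitz.

**Algorithm 3.1.** Choose $\gamma\in(0,2)$ and $x_0\in H$, and set $x_j=x_0$ for $j<0$.

(S.1) Form $\omega_k$ by (1.2) with $s=s_k$, and let $y_k=(I+\lambda_kA)^{-1}(\omega_k-\lambda_kf(\omega_k))$. If $y_k=\omega_k$, stop at this solution.

(S.2) Set
$$d_k=\omega_k-y_k-\lambda_k(f(\omega_k)-f(y_k)),\quad \beta_k=\frac{\langle\omega_k-y_k,d_k\rangle}{\|d_k\|^2},\quad x_{k+1}=\omega_k-\gamma\beta_kd_k.$$

For constant $s_k$ this is [15, Algorithm 3.1]. The *stepsize conditions* of [15] require $\inf\lambda_k>0$, $\langle\omega_k-y_k,d_k\rangle\ge c_1\|\omega_k-y_k\|^2$ and $\beta_k\ge c_2$, for some $c_1,c_2>0$. A *run* is a nonterminating sequence generated under these conditions.

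Set $\alpha_{i,k}=0$ for $i>s_k$. For $u\in\Gamma$, put
$$\kappa=\frac{2-\gamma}{\gamma},\quad p_k=x_{k+1}-x_k,\quad e_k=\sum_i\alpha_{i,k}p_{k-i},\quad v_k=p_k-e_k,$$
$$\theta_k=\|x_{k+1}-u\|^2-\|x_k-u\|^2,\quad \sigma_k=\|\omega_k-u\|^2-\|x_{k+1}-u\|^2-\kappa\|v_k\|^2.$$

**Lemma 3.1.** *Every run has the following properties.*

(a) $\sigma_k\ge0$.

(b) *If $p_k\to0$ and $v_k\to0$, then $\omega_k-x_k\to0$, $y_k-x_k\to0$, and all weak cluster points lie in $\Gamma$.*

(c) *With $F_k=\sum_i\alpha_{i,k}\big(\|p_{k-i}\|^2+2\sum_{j=1}^{i-1}\langle p_{k-i},p_{k-j}\rangle\big)$,*
$$\theta_k-\sum_i\alpha_{i,k}\theta_{k-i}=\|e_k\|^2+F_k-\kappa\|v_k\|^2-\sigma_k.\tag{3.1}$$

*Proof.* Lemma 3.7 of [15] gives (a) and $\|\omega_k-y_k\|^2\le\|v_k\|^2/(c_1c_2\gamma^2)$. It concerns a single step and holds for any $\omega_k$. Since $d_k/\lambda_k\in(A+f)(y_k)$ has norm at most $(\lambda_k^{-1}+L)\|\omega_k-y_k\|$, Lemma 2.1 gives (b). For (c), expand $\|x_k+e_k-u\|^2$ and use
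$$2\langle p_j,x_k-u\rangle=\theta_j+\|p_j\|^2+2\langle p_j,x_k-x_{j+1}\rangle.\qquad\square$$

**Example 3.1.** On $\mathbb C$, let one of $A,f$ be $z\mapsto\mathrm ibz$ with $b>0$, and let the other be $0$. In both cases, with $\tau_k=b\lambda_k$,
$$x_{k+1}=(1+g_k)\omega_k,\qquad g_k=-\frac{\mathrm i\gamma\tau_k}{1+\mathrm i\tau_k}.\tag{3.2}$$
Here $|1+g_k|^2=1-\kappa|g_k|^2\in[1-\tau_k^2,1)$. Thus $\sigma_k=0$ for the solution $u=0$.

### 3.2. Convergence analysis

In the rest of Section 3 the parameters are nonnegative, as in [15, Remark 3.2]. They may depend on the iterates.

**Condition (iii)** $0\le\alpha_{i,k}\le a_i$, where $\{a_i\}$ is nonincreasing and $\sum a_i<1$.

**Condition (iv)** $i^2a_i\to0$.

**Condition (v)** $\{s_k\}$ is nondecreasing and unbounded, $s_k=O(\sqrt k)$ and $s_{2k}=O(s_k)$.

Condition (v) allows depths of order $\sqrt k$, $\ln k$ or $\ln\ln k$. Define
$$\mu=\limsup_{y\to\infty}\sum_{\sqrt y<i\le y}ia_i,\qquad \bar G=\Big(1-\sum a_i\Big)^{-1},$$
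$$m_k=\max_i\alpha_{i,k},\qquad E_k=\sum_{i=1}^{s_k}\|p_{k-i}\|^2,\qquad \Sigma=\sum_km_kE_k.$$
Then (1.3) reads $\Sigma<\infty$. The main tool is an inequality whose constant does not depend on the depth.

**Lemma 3.2.** *Let $\{a_i\}$ satisfy (iii) and (iv), and let $\nu>2\mu$. There is $C$ with the following property. For any $s\ge1$, any nonnegative $\rho\in\ell^2(\mathbb Z)$ and any $m_k\ge0$, put*
$$S_{i,k}=\sum_{j=1}^i\rho_{k-j},\quad E_k'=\sum_{j=1}^s\rho_{k-j}^2,\quad F_k'=\sum_{i=1}^s\min\{a_i,m_k\}(S_{i,k}^2-S_{i-1,k}^2).$$
*Then $F_k'\le E_k'$ and*
$$\sum_kF_k'\le\nu\|\rho\|^2+C\sum_km_kE_k'.\tag{3.3}$$

*Proof.* Let $b_i=a_i$ for $i\le s$ and $b_{s+1}=0$. Put
$$\Delta_i=b_i-b_{i+1},\qquad\Delta_{i,k}=\min\{b_i,m_k\}-\min\{b_{i+1},m_k\}.$$
Then $0\le\Delta_{i,k}\le\Delta_i$ and $\sum_i\Delta_{i,k}\le m_k$. Summation by parts gives $F_k'=\sum_i\Delta_{i,k}S_{i,k}^2$. Since $S_{i,k}^2\le iE_k'$ and $\sum i\Delta_i=\sum b_i<1$, we obtain $F_k'\le E_k'$.

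Define the averages $(M_i\rho)_k=S_{i,k}/i$. Let $B_i=M_{i^2}$ if $i^2\le s$, and $B_i=0$ otherwise. By the Cauchy–Schwarz inequality, $i^2(B_i\rho)_k^2\le E_k'$. Split $M_i=(M_i-B_i)+B_i$ for $i>i_0$. For every $\eta>0$, this gives
$$\sum_kF_k'\le(1+\eta)\sum_{i_0<i\le s}i^2\Delta_i\|(M_i-B_i)\rho\|^2+(i_0+1+\eta^{-1})\sum_km_kE_k'.\tag{3.4}$$

For $0<|\xi|\le\pi$, the Fourier multiplier of $M_i$ satisfies
$$|\hat M_i(\xi)|\le\min\{1,\pi/(i|\xi|)\},\qquad|1-\hat M_i(\xi)|\le i|\xi|.$$
With $y=\min\{1/|\xi|,s\}$, it follows that
$$|\hat M_i-\hat B_i|\le\begin{cases}2i^2/y,&i\le\sqrt y,\\ 1+\pi y/i^2,&\sqrt y<i\le y,\\ 2\pi y/i,&y<i\le s.\end{cases}$$
In the middle case we used that $B_i\ne0$ forces $y=1/|\xi|$.

Let $\varepsilon=\sup_{i>i_0}i^2a_i$. The weights $i^2\Delta_i$ with $i>i_0$ have total mass at most $4\varepsilon$ on each interval $(z,2z]$. Summing over dyadic intervals, and then by parts, gives
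$$\sum_{i_0<i\le s}i^2\Delta_i|\hat M_i-\hat B_i|^2\le\sum_{\max\{i_0,\sqrt y\}<i\le y}i^2\Delta_i+O(\varepsilon)\le2\sup_{z>i_0}\sum_{\sqrt z<i\le z}ia_i+O(\varepsilon),$$
with absolute constants. The right side does not depend on $s$ or $\xi$, and it tends to $2\mu$ as $i_0\to\infty$. Plancherel's theorem and (3.4), with $i_0$ large and $\eta$ small, prove (3.3). □

**Theorem 3.1** (Conditional convergence for growing depth)**.** *Assume (i)–(v) and $\mu<\kappa/2$. In every run with $\Sigma<\infty$, the sequences $\{x_k\}$, $\{y_k\}$ and $\{\omega_k\}$ converge weakly to the same point of $\Gamma$.*

*Proof.* Fix a horizon $N$. Define weights backwards by
$$G_j=1+\sum_{i<N-j}\alpha_{i,j+i}G_{j+i},\qquad 0\le j<N.$$
They are a multi-step form of the weights in [2], and $1\le G_j\le\bar G$. Multiply (3.1) by $G_k$ and sum. Since $\|e_k\|^2\le m_kE_k$, we get
$$\|x_N-u\|^2+\sum_{k<N}(\kappa\|v_k\|^2+\sigma_k)\le\|x_0-u\|^2+\bar G\Sigma+\sum_{k<N}G_k|F_k|.\tag{3.5}$$

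Choose $\nu\in(2\mu,\kappa)$ and $\eta>0$ such that
$$\nu':=(1+\eta)\big((1+\eta)\nu+\eta\big)<(1-\eta)\kappa.$$
Choose $i_1$ with $\bar G\sum_{i>i_1}a_i\le\eta$. Then
$$G_k\le1+\eta+\bar G\sum_{i=1}^{i_1}m_{k+i}.\tag{3.6}$$
Let $\rho_j=\|p_j\|$ for $0\le j<N$, and $\rho_j=0$ otherwise.

We now cut time into intervals on which the depth changes by a bounded factor. Below, $r\ge r_0$, where $r_0$ is large and independent of $N$. By (v), $[2^r,2^{r+1})$ contains at least $1/\eta$ disjoint intervals of length $s_{2^{r+2}}$. One of them, $O_r=[t_r-s_{2^{r+2}},t_r)$, carries at most the fraction $\eta$ of the sum of $\rho_j^2$ over $[2^r,2^{r+1})$.

Let $I_r=[t_r,t_{r+1})$, and let $\rho^{(r)}$ be the restriction of $\rho$ to $O_r\cup I_r$. Then $\sum_r\|\rho^{(r)}\|^2\le(1+\eta)\|\rho\|^2$. Form $S_{i,k}$, $E_k'$ and $F_k'$ from $\rho^{(r)}$, with depth $n_r=\lfloor s_{2^r}/2\rfloor\ge i_1$. For $k\in I_r$ with $k<N$,
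$$|F_k|\le F_k'+F_k'',\qquad F_k''=2\sum_{n_r<i\le s_k}a_i\rho^{(r)}_{k-i}S_{i,k}.$$
The ratio $s_{2^{r+2}}/n_r$ is bounded. Hence (iv) gives, for large $r_0$,
$$\bar G\sum_{k\in I_r}F_k''\le2\bar G\sum_{n_r<i\le s_{2^{r+2}}}ia_i\,\|\rho^{(r)}\|^2\le\eta\|\rho^{(r)}\|^2.$$
Also $F_k'\le E_k'\le E_{k+i}$ for $0\le i\le i_1$. By (3.6),
$$G_kF_k'\le(1+\eta)F_k'+\bar G\sum_{i=1}^{i_1}m_{k+i}E_{k+i}.$$
Apply Lemma 3.2 with $m_k$ replaced by $0$ outside $I_r$, and sum over $r$. The indices $k<t_{r_0}\le2^{r_0+1}$ contribute a bounded amount, so
$$\sum_{k<N}G_k|F_k|\le\nu'\|\rho\|^2+C'\tag{3.7}$$
with $C'$ independent of $N$.

Now $\|v_k\|^2\ge(1-\eta)\|p_k\|^2-\eta^{-1}m_kE_k$. Therefore (3.5) and (3.7) show that $\|p_k\|^2$, $\|v_k\|^2$, $\sigma_k$ and $|F_k|$ are summable. By (3.1) and $\sum a_i<1$, so is $|\theta_k|$. Thus $\|x_k-u\|$ converges, and Lemmas 3.1(b) and 2.2 complete the proof. □

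### 3.3. Sharpness of the threshold

Weights of size $\varepsilon/n$ on $n$ lags cost little in $\Sigma$, yet for large $n$ they can equal $a_i$ throughout $\sqrt n<i\le n$. We show that such weights amplify a slow rotation.

**Lemma 3.3.** *For $\nu>\kappa$ there are $\varepsilon_0\in(0,1/2]$ and $c>0$, depending only on $\nu$ and $\gamma$, with the following property. Consider (3.2) with $\tau_k=\tau\le\varepsilon_0/n$. Suppose that there is no inertia for $T-n\le k<T$, and that for $T\le k<T'$ the parameters are $b_1,\dots,b_n\ge0$, where*
$$\sum b_i\le\varepsilon_0,\qquad\sum(2i-1)b_i\ge\nu.$$
*Then $\theta_k\ge c\max\{\tau^2|x_k|^2,|p_k|^2\}$ for $T\le k<T'$.*

*Proof.* Write $g=g_k$, so that $p_k=gx_k+(1+g)e_k$ and $v_k=g(x_k+e_k)$. Suppose that $|p_j|\le2|gx_j|$ for $k-n\le j<k$, as is true for $k=T$. Then $x_j=(1+O(\varepsilon_0))x_k$ for these $j$, and $|e_k|=O(\varepsilon_0)|gx_k|$. Hence $p_k$ and $v_k$ both have the form $(1+O(\varepsilon_0))gx_k$. For small $\varepsilon_0$ the induction continues.

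It follows that $F_k\ge(1-O(\varepsilon_0))\nu|gx_k|^2$. We have $\theta_j=-\kappa|gx_j|^2$ for $T-n\le j<T$, and inductively $\theta_j\ge0$ for $T\le j<k$. So (3.1) gives
$$\theta_k\ge\big((1-O(\varepsilon_0))\nu-(1+O(\varepsilon_0))\kappa\big)|gx_k|^2.$$
A small $\varepsilon_0$ closes this induction and proves the claim. □

**Theorem 3.2.** *Let $\{a_i\}$ and $\{s_k\}$ be as in (iii)–(v), with $\mu>\kappa/2$. There are a bounded skew linear operator $A$ on $\ell^2$, a point $x_0$ and parameters $\alpha_{i,k}\in[0,a_i]$ such that the run with $f=0$ and $\lambda_k=1$ has $\Sigma<\infty$ and is unbounded.*

*Proof.* Fix $\nu\in(\kappa,2\mu)$ and take $\varepsilon_0,c$ from Lemma 3.3. Choose $C_0\ge1$ with $s_k\le C_0\sqrt k$ for $k\ge1$. For fixed $\varepsilon>0$ and large $n$, (iv) gives $a_i\le\varepsilon/n$ for $i>\sqrt n$. Hence there are arbitrarily large integers $n$ for which
$$b_i=\min\{a_i,\varepsilon/n\}\quad(1\le i\le n)\qquad\text{satisfy}\qquad\sum(2i-1)b_i\ge\nu.\tag{3.8}$$

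The inertia will vanish outside a sequence of stages, and stage $l$ will have its own frequency $\tau_l$. Let $P_k(\tau)$ be the orbit of (3.2) with constant frequency $\tau$ and $x_0=1$. Let $\Sigma(\tau)$ be its value of $\Sigma$.

Suppose that the stages before $l$ have been chosen. We select an integer $M$, then $\varepsilon\le\varepsilon_0$, and then $n$ as in (3.8). Put
$$T=\min\{k:s_k\ge n\},\qquad\tau_l=\frac{\varepsilon_0}{C_0\sqrt T}.$$
Stage $l$ is $[T,MT)$ and uses the weights $b_i$. By (v), $n\tau_l\le\varepsilon_0$ and $s_{MT}\le C_Mn$, with $C_M$ independent of $n$. For large $n$, the earlier stages end before $T/2$, and $T-s_{MT}\ge T/2$.

*Growth.* As $n\to\infty$, $P_k(\tau_l)\to1$ up to the end of the earlier stages. So for large $n$ those stages contribute at most $1$ to $\Sigma(\tau_l)$. Since $T\tau_l^2\le1/4$, we also have $|P_T(\tau_l)|^2\ge1/2$. By Lemma 3.3,
$$\Lambda_l:=|P_{MT}(\tau_l)|^2\ge\tfrac12\big(1+c(M-1)\varepsilon_0^2/C_0^2\big).$$
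Choose $M$ so that the right side is at least $8^l$.

*Cost at frequency $\tau_l$.* The $s_{MT}$ squared increments just before $T$ have sum $O(s_{MT}\tau_l^2)\to0$. Those inside the stage have sum at most $\Lambda_l/c$. Each occurs in at most $s_{MT}$ of the sums $E_k$ of the stage. So for large $n$ the stage contributes at most $\varepsilon C_M(1+\Lambda_l/c)$ to $\Sigma(\tau_l)$. This is at most $8^{-l}\Lambda_l$ if $\varepsilon C_M(1+1/c)\le8^{-l}$.

*Cost at earlier frequencies.* There is $q<1$, independent of $M,\varepsilon,n$, such that $|P_k(\tau_j)|=O(q^{T/2})$ for $j<l$ and $T/2\le k\le T$. Each step of the stage increases the maximum modulus since time $T/2$ by a factor of at most $1+2\varepsilon$. Require also that $q^{1/2}(1+2\varepsilon)^M<1$. These orbits are then exponentially small in $T$ throughout the stage. For large $n$, the stage contributes at most $2^{-l}$ to each $\Sigma(\tau_j)$ with $j<l$.

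The completed construction gives $\Sigma(\tau_l)\le2+8^{-l}\Lambda_l\le3\cdot8^{-l}\Lambda_l$. On complex $\ell^2$, viewed as a real space, take
$$A=\operatorname{diag}(\mathrm i\tau_l),\qquad x_0=(2^l\Lambda_l^{-1/2})_{l\ge1}\in\ell^2.$$
Since $f=0$, we have $\beta_k=1$ and the coordinates evolve independently by (3.2). The stepsize conditions hold. The algorithm never stops, because at each time all sufficiently late coordinates are nonzero. Finally $\Sigma\le3\sum2^{-l}$, while $\|x_k\|\ge2^l$ at the end of stage $l$. □

**Remark 3.1.** If $a_i\sim c/(i^2\ln i)$, then $\mu=c\ln2$, which gives the constant in the introduction. The example remains valid when the bounds $a_i$ are enlarged. Thus (1.3) fails for $a_i=\varepsilon/i^2$, however small $\varepsilon>0$ is.

These arguments also apply to the original algorithm. Given $\{a_i\}$ and $\gamma$, let $C_s^*$ be the least constant such that
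$$\sup_k\|x_k-u\|^2\le\|x_0-u\|^2+C_s^*\Sigma$$
for all runs of fixed depth $s$ satisfying (i)–(iii) and $\Sigma<\infty$, and all $u\in\Gamma$.

**Corollary 3.1.** (a) *We have $C_s^*\le(s+1)\bar G$. If $i^2a_i\to\infty$, then $C_s^*$ has exact order $s$.*

(b) *Under (iv), $\{C_s^*\}$ is bounded if $\mu<\kappa/2$ and unbounded if $\mu>\kappa/2$.*

*Proof.* The upper bound in (a) follows from (3.5) and $|F_k|\le sm_kE_k$. For the upper bound in (b) and large $s$, repeat the proof of Theorem 3.1 with a single time interval and $\lfloor s/2\rfloor$ in place of $n_r$. Then $C'=O(\Sigma)$ in (3.7), uniformly in $s$.

For the lower bounds, use Lemma 3.3 with $T=n=s$ and no inertia from $T'$ on. As $T'\to\infty$, we have $|x_{T'}|\to\infty$ and $\Sigma\le s\max b_i\,(O(1)+|x_{T'}|^2/c)$. Hence $C_s^*\ge c/(s\max b_i)$. Take $b_i=\nu/s^2$ for (a), and (3.8) with $\varepsilon\to0$ for (b). □

**Remark 3.2.** Theorem 3.1 of [15] also asserts boundedness without (1.3). Lemma 3.3 with $T'=\infty$ shows that this assertion needs an additional hypothesis.

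## 4. Unconditional convergence analysis

In this section $\gamma=1$, the depth $s$ is fixed, and the parameters may have either sign. Put $\bar\alpha_i=\sup_k|\alpha_{i,k}|$.

**Definition 4.1.** A parameter sequence is *safe* if every run that uses it converges weakly to a solution, whatever the space, the problem and the stepsizes.

### 4.1. Parameters generated by a band matrix

Let $Q=(Q_{jk})$ be symmetric with bounded entries, $Q_{kk}=1$, and $Q_{jk}=0$ for $|j-k|>s$. Suppose that $G_k:=1-Q_{k,k+1}\ge1/2$, and set
$$\alpha_{i,k}=\frac{Q_{k-i,k+1}-Q_{k-i,k}}{G_k}.\tag{4.1}$$
With $w_k=\sum_{j<k}Q_{jk}p_j$, this gives
$$G_kv_k=p_k+w_k-w_{k+1}.\tag{4.2}$$
Write $Q(p)=\sum_{j,k}Q_{jk}\langle p_j,p_k\rangle$, and let $Q_n(p)$ be this sum over $j,k<n$. The next identity is in the spirit of Dahlquist's $G$-stability [6].

**Lemma 4.1.** *Put $z_k=x_k-w_k$. Every run with parameters (4.1) satisfies*
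$$\|z_n-u\|^2+Q_n(p)-\|w_n\|^2+\sum_{k<n}G_k\sigma_k=\|x_0-u\|^2.\tag{4.3}$$
*If $Q\succeq0$ and $\sum\bar\alpha_i<1$, then $x_k$ and $Q_n(p)$ are bounded and $\sum\sigma_k<\infty$. If also $p_k\to0$, the run converges weakly to a solution.*

*Proof.* Here $\sigma_k=-2\langle v_k,x_{k+1}-u\rangle$. Let $\mathcal E_k=\|z_k-u\|^2-\|w_k\|^2$. By (4.2),
$$-G_k\sigma_k=\mathcal E_{k+1}-\mathcal E_k+\|p_k\|^2+2\langle w_k,p_k\rangle.$$
Summing gives (4.3).

If $Q\succeq0$, then $Q_n(p)-\|w_n\|^2=Q(p_0,\dots,p_{n-1},-w_n)\ge0$. Hence $z_k$ is bounded and $\sum\sigma_k<\infty$. Since $G_kv_k=z_{k+1}-z_k$ and $\sum\bar\alpha_i<1$, the sequences $v_k$, $p_k$, $w_k$, $x_k$ and $Q_n(p)$ are bounded in turn.

If $p_k\to0$, then $v_k,w_k\to0$, and weak cluster points lie in $\Gamma$. Subtracting (4.3) for $u,u'\in\Gamma$ shows that $\langle x_n,u-u'\rangle$ converges. So there is only one cluster point. □

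**Proposition 4.1.** *If $\sum_i(2i+1)\bar\alpha_i<1$, the parameter sequence is safe.*

*Proof.* Let $G$ be the bounded solution of $G_j=1+\sum_i\alpha_{i,j+i}G_{j+i}$. For $j<l$ put $Q_{jl}=-\sum_{k\ge l}G_k\alpha_{k-j,k}$. Then $G_k\ge1/2$ and (4.1) holds. The absolute off-diagonal row sums of $Q$ are at most $2\sum i\bar\alpha_i/(1-\sum\bar\alpha_i)<1$. So $Q\succeq cI$ for some $c>0$, and Lemma 4.1 gives $\sum\|p_k\|^2<\infty$ and convergence. □

For $s=1$ this is the bound $1/3$ of [1]. Immediately beyond it, no exact criterion is computable.

**Theorem 4.1.** *For every $\varepsilon>0$ there is a finite set $\mathcal P\subset\mathbb Q^3$, within distance $\varepsilon$ of $[0,1/3]\times\{0\}\times\{0\}$, with the following property. From five pairs of binary words one can compute six finite sequences in $\mathcal P$, called blocks, such that:*

(a) *if (2.1) has no solution, every infinite concatenation of the blocks is safe;*

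(b) *if (2.1) has a solution, some periodic concatenation has an unbounded run on $\mathbb C$, with $A=0$, $f(z)=\mathrm iz$ and periodic stepsizes in $(0,1)$.*

*Hence it is undecidable whether all concatenations of six given blocks are safe.*

### 4.2. Construction of the blocks

We take $Q_{jk}=[\mathbf c_j,\mathbf c_k]$ for a symmetric bilinear form with an orthogonal basis. The basis contains a vector $\mathbf u_k$ for each time $k$, and a new pair $\mathbf g_+,\mathbf g_-$ for each test cell defined below. The vectors $\mathbf g_-$ have square $-1$, and all others have square $1$. Words are stored in three registers, following the idea of Paterson [12].

An index $k$ *of type* $b\in\mathbb Q^3$ has
$$\mathbf c_k=\vartheta_k\Big(\mathbf u_k-\sum_{i=1}^3b_i\mathbf u_{k-i}\Big),\qquad\vartheta_k=(1+|b|^2)^{-1/2}.$$
Fix rationals $t\in(0,1/24]$, $K\in[3,4]$, $\delta\in(0,t/2]$ and $t'\in[t,2t]$, and put $\chi=K\delta/(K-1)$. We use four components.

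- An *ordinary cell* has three indices, of types $(0,0,t_Y)$, $(0,0,t_X)$ and $(b_1,b_2,t)$. An *idle* cell has $t_X=t_Y=t$ and $b_1=b_2=0$. The *$X$-cell* of a digit $d$ differs from it by $t_X=Kt$ and $b_1=-d\delta$. The *$Y$-cell* of $d$ differs from it by $t_Y=Kt$ and $b_2=(1-d)\delta$.
- A *loader* is one index of type $t'(1,1+\chi,1)$.
- A *ramp* has $R\ge5$ indices. At the $j$th one, $\mathbf c_k=\cos\varphi_j\,\mathbf u_k-\sin\varphi_j\,\mathbf u_{k-1}$, where $\varphi_j=2\arctan(j/R)$.
- A *test cell* has three indices. With $\vartheta=(1+t^2)^{-1/2}$, they carry
$$\vartheta(\mathbf u_k-t\mathbf g_+),\qquad\vartheta(\mathbf u_{k+1}+t\mathbf g_+),\qquad\mathbf u_{k+2}-t\chi(\mathbf g_++\mathbf g_-).$$

Then $Q$ has unit diagonal and bandwidth three. A hyperbola $y^2=r_0^2+r_1x^2$ with positive rational $r_0,r_1$ has a dense set of rational points. We may therefore choose $t$, $K$, $\delta$ and $t'$, in this order, so that all coefficients are rational.

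For $1\le a\le5$, block $\mathcal B_a$ consists of an idle cell, the $X$-cells spelling $U_a$, the $Y$-cells spelling $V_a$, and an idle cell. Block $\mathcal B_0$ consists of $\mathcal B_1$, a loader, a ramp, a test cell and an idle cell. We place a test cell and an idle cell at times $-6,\dots,-1$, where $p=0$.

Formula (4.1) involves only $\mathbf c_{k-3},\dots,\mathbf c_{k+1}$. Because of the idle cells, the parameters of a block do not depend on its neighbours. They lie in a finite set $\mathcal P$ that does not depend on the words.

Let $\zeta_k=\frac12\sin2\varphi_j$ on ramps and $\zeta_k=0$ elsewhere. Both $-Q_{k-1,k}$ and $-Q_{k,k+1}$ equal $\zeta_k+O(t+1/R)$, and entries farther from the diagonal are $O(t)$. Hence
$$(\alpha_{1,k},\alpha_{2,k},\alpha_{3,k})=\Big(\frac{\zeta_k}{1+\zeta_k},0,0\Big)+O(t+1/R).$$
For small $t$ and large $R$, the set $\mathcal P$ has the required location, $G_k\ge1/2$ and $\sum\bar\alpha_i<1$.

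A *round* extends from a test cell to the end of the next ramp. The last round may be infinite. Different rounds use different basis vectors, so $Q$ is a direct sum over rounds.

At every index let $\vartheta_k$ be the coefficient of $\mathbf u_k$ in $\mathbf c_k$. For a real sequence $p$, put $q_k=\vartheta_kp_k$, and let $r_j$ be the coefficient of $\mathbf u_j$ in $\sum p_k\mathbf c_k$. Write $(Y,X,Z)$ for the three values of $q$ on a cell. On one round,
$$Q(p)=\|r\|^2+t^2(\ell_+^2-\ell_-^2),\qquad\ell_+=X-Y-\chi Z,\quad\ell_-=\chi Z,\tag{4.4}$$
where $\ell_\pm$ are evaluated on the test cell. At each index $j$ of a cell,
$$q_j=r_j+\sum_{i=1}^3b_{j,i}'q_{j+i},\qquad|b_{j,i}'|\le4t,\tag{4.5}$$
and only cells and the loader contribute to the sum.

**Lemma 4.2.** *On a finite round, the equations $r=0$ have a unique solution $p=h$ with last entry $1$, and $h>0$. Let $U$ and $V$ be the words spelled by the $X$-cells and $Y$-cells of the round. If $U\ne V$, then $|\ell_+(h)|\ge2|\ell_-(h)|$. If $U=V$, then $Q(h)<0$, and the numbers $v_k(h)$ defined by (4.2) are nonnegative.*

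*Proof.* At the last index $r$ vanishes identically, since $\varphi_R=\pi/2$. The other equations determine $h$ backwards. It is positive on the ramp and at the loader.

Let $(\tilde Y,\tilde X,\tilde Z)$ be the contribution that a cell receives in (4.5) from the next cell or loader. An ordinary cell has
$$(Y,X,Z)=(\tilde Y+b_2\tilde Z,\ \tilde X+b_1\tilde Z,\ \tilde Z)$$
and passes $(t_YY,t_XX,tZ)$ to its predecessor.

The numbers $\tilde X/\tilde Z$ and $\tilde Y/\tilde Z+\chi$ both start at $1+\chi$. An $X$-cell applies $z\mapsto K(z-d\delta)$ to the first, and a $Y$-cell applies the same map to the second. Both stay at least $1+\chi$, so $h>0$. At the test cell,
$$\ell_+(h)=(N(U)-N(V))Z,\qquad N(d_1\cdots d_n)=(1+\chi)K^n-\delta\sum_{i=1}^nd_iK^i.$$
Since $K^n\le N(d_1\cdots d_n)\le(1+\chi)K^n$, words of different lengths have values at least $1$ apart. Distinct words of equal length have values at least $K\delta\ge2\chi$ apart, as their highest differing digit shows. This proves the claim for $U\neq V$.

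If $U=V$, then $Q(h)=-t^2\chi^2Z^2<0$. It remains to compute $G_kv_k(h)=h_k+w_k-w_{k+1}$, using $w_k=[\mathbf c_k,\sum_{j<k}h_j\mathbf c_j]$.

On an ordinary cell starting at $k$, the three values of $-w$ are
$$\vartheta_kt_Y^2Y,\qquad\vartheta_{k+1}t_X^2X,\qquad\vartheta_{k+2}(b_1X+b_2Y+t^2Z),$$
and those of $h+w$ are
$$\vartheta_kY,\qquad\vartheta_{k+1}X,\qquad\vartheta_{k+2}(Z-b_1\tilde X-b_2\tilde Y).$$
At a loader of type $b$, we have $-w_k=\vartheta_k|b|^2q_k$ and $h_k+w_k=\vartheta_kq_k$. In particular, $-w\ge t\tilde Y/2$ at the index following any cell. Since $-\delta\le b_1\le0\le b_2\le\delta\le t/2$, all three values of $v$ on an ordinary cell are positive.

On the test cell $X=Y+\chi Z>Y$, and the values of $-w$ are $0$, $\vartheta t^2Y$ and $t^2\chi^2Z$. Again $v>0$. On the ramp $-w_k=\sin^2\varphi_j\,h_k$. So $v>0$ at the loader, and
$$G_kv_k(h)=\cos^2\varphi_j\,h_k+\sin^2\varphi_{j+1}\,h_{k+1}>0\qquad(j<R).\tag{4.6}$$
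At the last index $v=0$. □

The values of $h$ on the loader and ramp, and formula (4.6), are the same for all finite rounds.

### 4.3. Proof of Theorem 4.1

(a) Every finite round has $U\ne V$. Write a real vector on such a round as $p=Ph+p'$, where $p'$ vanishes at the loader. Then $r(p')=r(p)$. By (4.5) and $12t\le1/2$, the values $q(p')$ on the cells have $\ell^2$ norm at most $2\|r\|$. Thus $|\ell_\pm(p')|\le4\|r\|$, and Lemma 4.2 gives
$$|\ell_-(p)|\le\tfrac12|\ell_+(p)|+6\|r\|.$$
For a finitely supported vector on an infinite round, the same argument works with $P=0$. By (4.4),
$$Q(p)\ge(1-72t^2)\|r\|^2\ge\tfrac12\|r\|^2.$$
This extends to $H$-valued sequences by taking coordinates.

Consider any run. By Lemma 4.1, it is bounded and $\sigma_k\to0$. Since $\sum_{j<n-3}\|r_j\|^2\le2Q_n(p)$, we also have $r_j\to0$. It remains to prove $p_k\to0$.

If there are infinitely many ramps, let $P_l$ be the last increment of the $l$th one. On that ramp and its loader, $p_k=h_kP_l+o(1)$. At its indices $j=R-2$ and $j=R-1$, formula (4.6) and $\sigma_k\to0$ give $\langle P_l,x_{k+1}-u\rangle\to0$. Subtracting these two relations yields $\|P_l\|^2\to0$. Hence $p_k\to0$ along ramps and loaders.

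Whether or not there are infinitely many ramps, (4.5) now gives $\limsup\|q_j\|\le\frac12\limsup\|q_j\|$ along the cells. So $p_k\to0$, and Lemma 4.1 gives convergence.

(b) Repeat $\mathcal B_{a_1}\cdots\mathcal B_{a_n}\mathcal B_0$ for a solution of (2.1). Each round has $U=V$. The map $p\mapsto v(p)$ on a round is triangular with unit diagonal. By Lemma 4.2, a small perturbation $h'$ of $h$ therefore has $Q(h')<0$ and all $v_k(h')>0$.

Take $x_0=1$ and the periodic stepsizes $\lambda_k=\tau v_k(h')$. By (3.2), $v_k=-\mathrm i\lambda_kx_{k+1}$ and $\sigma_k=0$. By (4.1), no round uses increments from an earlier round. A full round starting from $x$ thus has increments $p=(-\mathrm i\tau h'+O(\tau^2))x$.

Since $w=0$ at both ends of the round, (4.3) shows that it multiplies $|x|^2$ by
$$1-\tau^2Q(h')+O(\tau^3).$$
For small $\tau>0$ this exceeds $1$, the stepsizes lie in $(0,1)$, and no $\omega_k$ vanishes. The stepsize conditions hold because $\langle\omega_k-y_k,d_k\rangle=|\omega_k-y_k|^2$ and $\beta_k=(1+\lambda_k^2)^{-1}$. So we have an unbounded run.

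The final assertion follows from Lemma 2.3. □

## 5. Applications to variational inequality problems

Let $A$ be the normal cone of a nonempty closed convex set $C$. Then (1.1) asks for $u\in C$ with $\langle f(u),x-u\rangle\ge0$ for all $x\in C$. The resolvent is the projection onto $C$, and Algorithm 3.1 becomes the projection contraction method [15, Algorithm 4.1] with variable depth.

**Corollary 5.1.** *Theorem 3.1, Corollary 3.1, Proposition 4.1 and Theorem 4.1 remain true when only variational inequalities are admitted as problems.*

*Proof.* The upper bounds and convergence statements pass to a subclass. The examples in Corollary 3.1 and Theorem 4.1 are realized by $C=\mathbb R^2$ and a skew linear $f$. □

The example in Theorem 3.2 has a skew operator $A$, so it is not covered by this corollary.

## 6. Conclusion

Under Conditions (i)–(v), the summability condition of [15] tolerates a growing number of inertial terms when $\mu<(2-\gamma)/(2\gamma)$, and fails when $\mu$ is larger. For $\gamma=1$, signed parameters and variable stepsizes, unconditional convergence of three-step block schedules has no computable exact criterion.

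We have not settled the case $\mu=(2-\gamma)/(2\gamma)$, or depths growing faster than $\sqrt k$. The decision problem also remains open for two inertial terms, for nonnegative parameters and for constant stepsizes.
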